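# How Long Can a Learning Bidder Be Mistaken for Another?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rationalizable set of Nekipelov, Syrgkanis and Tardos records the values under which a bidder's observed bids have small regret. This set moves as data accumulate, and the true value must stay in it throughout. We ask how long a false value can stay. At the final period alone the method can fail badly: in a generalized second price market with one change point, the minimum-regret prediction is wrong by any prescribed factor for every no-regret algorithm. Imposing the same inequalities at every period restores identification for mean-based learners such as Hedge, in every regular market and without any convergence of play. The error is of order $1/\log T$, and we find its exact worst-case constant. No estimator has a better rate, even if the bidder is known to run one of two textbook algorithms. We also construct a no-regret algorithm whose value the same inequalities recover at a polynomial rate.

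**Keywords:** econometrics, no-regret learning, sponsored search, identification

## 1. Introduction

Structural analysis of auction data has traditionally recovered a bidder's value by inverting a best response [Athey and Nekipelov 2010]. Nekipelov, Syrgkanis and Tardos [2015], henceforth NST, proposed to assume only that the bidder has small regret. They characterize the pairs of values and regrets consistent with the bids, and take the value of smallest multiplicative regret as a point prediction. The approach is attractive because it needs neither a stable market nor knowledge of the bidder's algorithm.

Their statistical guarantee bounds the distance between the estimated rationalizable set and the exact one. It leaves open whether the exact set is concentrated near the true value. In a changing market this is a real concern. A sequence of bids can outperform every fixed bid, and NST report non-positive minimal regret for about 30% of listings. When the minimal regret is negative, a whole interval of values has no regret.

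However, a learning algorithm promises small regret at every period, and the rationalizable set uses only the last of these promises. A false value may explain the first thousand bids and the first million, yet fail somewhere in between. We study the values that never fail, which we call the *persistent set*.

**Our contribution.** We first show that the earlier periods are needed. In a market with a single change point, the final regret of every no-regret bidder strictly decreases as the hypothesized value moves up and away from the truth, over an arbitrarily large range (Theorem 3.1).

Our main result concerns mean-based bidders, who place bids that have done nearly best on the history. Let $E$ be the allowed total regret over $T$ periods. We prove that in every regular market the persistent set has length at most

$$\frac{2\Lambda\omega+o(1)}{\log (T/E)},$$

where $\Lambda$ bounds the slope of the incremental cost per click and $\omega$ is the range of the best fixed bid over time (Theorem 4.3). The constant 2 is optimal (Theorem 4.4). The set contains the true value whichever no-regret algorithm is used, so the analyst need not know that the bidder is mean-based.

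The proof shows that, to keep a higher value plausible, the market must push the bids down by a fixed amount each time the history doubles in length. Bids are bounded, so this cannot go on forever. It can go on for exponentially long.

The slow rate is unavoidable. Follow-the-leader and gradient ascent, run with values that differ by $1/(4\log T)$, can place identical bids in all $T$ periods. We deduce that the minimax error for mean-based and gradient bidders together is $\Theta(1/\log T)$ (Theorem 5.3).

Finally, the size of the persistent set depends sharply on the algorithm. For gradient ascent it need not shrink at all (Proposition 5.2). For a new algorithm, which slowly distorts its own value until the distortion becomes costly, it shrinks polynomially in $E/T$ (Theorem 6.2).

**Further related work.** Nisan and Noti [2017a; 2017b] test the minimum-regret prediction experimentally and propose a smoothed version. Noti and Syrgkanis [2021] fit particular update rules, including the two in our lower bound, to bidding data. Lomys and Magnolfi [2024] derive set estimates from coarse correlated equilibrium restrictions on time-averaged play. Hartline [2026] surveys the area. To our knowledge, no earlier work shows that external-regret inequalities identify a learner's value in arbitrarily changing markets, or determines the rate.

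Abdel Sadek et al. [2026] show that a passive observer cannot in general recover a no-regret learner's rewards. Zhang et al. [2025] recover utilities by paying the agents. Our analyst is passive and relies on the monotonicity of clicks in the bid. Hartline, Long and Zhang [2024] modify pricing algorithms so that their calibrated regret can be audited, and Hartline, Wang and Zhang [2025] observe that such an audit can be passed under a false cost. Section 6 is in this spirit, with the different aim of refuting false values.

The notion of a mean-based learner is due to Braverman et al. [2018]. Follow-the-leader is known to have non-negative regret, while linearized methods can have negative linear regret [Gofer and Mansour 2016; Guzmán, Mehta and Mortazavi 2021]. We use the first fact in Lemma 4.1, and Proposition 5.2 rests on a version of the second that holds at every horizon.

## 2. No-Regret Learning and the Persistent Set

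A bidder places bids $b_1,\dots,b_T\in[0,1]$. Period $t$ is a batch of auctions, summarized by a click curve $P_t$ and a cost curve $C_t$. With value per click $w$, a bid $b$ earns $u_t(b;w)=wP_t(b)-C_t(b)$. We call the sequence of curves the *market*. The analyst sees the market and the bids from the first period on, and we ignore subsampling error. Our bounds hold path by path, so the market may be generated by rivals who react to past bids.

The regret of value $w$ after $t$ periods is

$$R_t(w)=\max_{b\in[0,1]}\sum_{s\le t}\big(u_s(b;w)-u_s(b_s;w)\big).$$

The rationalizable set of NST is $\{(w,\epsilon):R_T(w)\le\epsilon T\}$. The *multiplicative regret* of $w$ is $R_T(w)/\max_b\sum_{s\le T}u_s(b;w)$.

**Definition 2.1 (Persistent Set).** For $E\ge1$, let
$$I_T(E)=\{w\ge0:\ R_t(w)\le E\text{ for all }t\le T\}.$$

Each $R_t$ is convex, so $I_T(E)$ is an interval.

**Remark.** This set exhausts the no-regret hypothesis. A worst-case guarantee at time $T$ holds at all earlier times, because the remaining curves could be zero [Zhang et al. 2025, Proposition B.1]. Conversely, let $w\in I_T(E)$. A bidder with value $w$ can replay the observed bids until the market departs from the observed one, and then start Hedge. This algorithm generates the data and has expected regret $E+O(\sqrt{T\log T})$ in every bounded Lipschitz market.

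Write $\bar P_t,\bar C_t,\bar u_t$ for averages over the first $t$ periods. We use a pathwise form of the mean-based property.

**Definition 2.2 (Leader Gap).** The leader gap of value $v$ is
$$G(v)=\sum_{t=2}^T\Big(\max_b\bar u_{t-1}(b;v)-\bar u_{t-1}(b_t;v)\Big).$$
A bidder with value $v$ is *$E$-mean-based* if $G(v)\le E$.

*Follow-the-leader* bids $1/2$ first and then maximizes $\bar u_{t-1}(\cdot;v)$, so its gap is zero.

For another example, take bounded Lipschitz curves and run Hedge [Freund and Schapire 1997] on a grid of mesh $1/T$ with rate $\sqrt{\log T/T}$. In each period, the probability of choosing a bid whose total utility trails the best grid bid by more than $3\sqrt{T\log T}$ is at most $(T+1)T^{-3}$. Hence $G(v)=O(\sqrt T\log^{3/2}T)$ with probability $1-O(1/T)$. Together with the standard regret bound, this shows that $E=\sqrt T\log^2T$ gives both $G(v)\le E$ and $v\in I_T(E)$ with high probability.

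## 3. A Model of Changing Sponsored Search Markets

We use a quantitative version of the monotonicity and incremental cost assumptions of NST.

**Assumption 1.** There are constants $K\ge1$ and $\Lambda\le K$ such that, for all $t$:

1. $P_t:[0,1]\to[0,1]$ is non-decreasing, $C_t$ takes values in $[0,K]$, and both are $K$-Lipschitz.
2. $\bar P_t$ and $\bar C_t$ are continuously differentiable, $\bar P_t'\ge1/K$, and $\log\bar P_t'$ is $K$-Lipschitz.
3. The incremental cost per click $M_t=\bar C_t'/\bar P_t'$ satisfies $(b'-b)/K\le M_t(b')-M_t(b)\le\Lambda(b'-b)$ for $b<b'$.

We call such a market *regular*. A value $v$ is *interior* if $M_t(0)+1/K\le v\le M_t(1)-1/K$ for all $t$.

**Remark.** The curves may change at every period, their averages need not converge, and utilities need not be concave. Some interiority is necessary, since a bidder who always wants the maximal bid reveals only a lower bound on her value. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$.

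For interior $v$, the best fixed bid after $t$ periods, or *leader*, is the solution $\ell_t$ of $M_t(\ell_t)=v$. We have $|v|\le K^2$, so $u_t(\cdot;v)$ is $O(1)$-Lipschitz. Since $\bar u_t'=(v-M_t)\bar P_t'$,

$$\ell_t\in[K^{-2},1-K^{-2}],\qquad \bar u_t(\ell_t;v)-\bar u_t(b;v)\ge\frac{(b-\ell_t)^2}{2K^2}.\tag{1}$$

**Linear markets.** All our examples come from one generalized second price auction, with position coefficients $(1,\alpha)$ and unit scores. In a fraction $q_t$ of the auctions of period $t$, there is no reserve and one rival, whose bid is uniform on $[0,1]$. In the others there is no rival, and the reserve is uniform on $[0,1]$. With $p_t=1-\alpha q_t$,

$$P_t(b)=1-p_t(1-b),\qquad C_t(b)=b^2/2.$$

Every sequence $p_t\le1$ bounded away from zero arises in this way and is regular, with $M_t(b)=b/\bar p_t$. If $w\bar p_t\le1$, the best fixed bid for $w$ is $w\bar p_t$, and

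$$R_t(w)=\tfrac12t\bar p_t^2w^2-\sum_{s\le t}\big(wp_sb_s-\tfrac12b_s^2\big).\tag{2}$$

These markets already defeat the point predictions made from the final period.

**Theorem 3.1.** *Fix $A>1$, and let $v=1/2$ and $E=o(T)$. For large $T$ there is a linear market with one change point, regular with a constant depending only on $A$, with the following property. For every bid sequence with $v\in I_T(E)$, both $R_T$ and the multiplicative regret are strictly decreasing on $(0,Av]$.*

*Proof.* Let $\lambda=1/(9A^2)$. Set $p_t=1$ for $t\le\lambda T$ and $p_t=\lambda$ afterwards, so that $\bar p:=\bar p_T\le2\lambda$. At the change point, (2) gives $\sum_{t\le\lambda T}(b_t-v)^2\le2E$. Since later bids are non-negative,

$$Q:=\frac1T\sum_tp_tb_t\ge\lambda v-o(1),\qquad C^0:=\frac1{2T}\sum_tb_t^2\ge\frac{\lambda v^2}2-o(1).$$

Let $0<w\le Av=v/(3\sqrt\lambda)$. Then $w\bar p\le1$, and

$$R_T'(w)/T=\bar p^2w-Q\le\lambda v\big(\tfrac43\sqrt\lambda-1\big)+o(1)<0.$$

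Let $P^0\le1$ be the realized average click probability. One minus the multiplicative regret equals $(P^0-C^0/w)/(1-\bar p+\bar p^2w/2)$. The numerator of its derivative is at least

$$\frac{C^0(1-\bar p)}{w^2}-\frac{\bar p^2}2\ \ge\ \frac79\cdot\frac92\lambda^2-2\lambda^2-o(1)>0.\qquad\square$$

Thus every value in $[v,Av]$ is rationalizable at time $T$, and neither point prediction can fall below $Av$.

## 4. Properties of the Persistent Set for Mean-Based Bidders

Fix a regular market and an interior value $v$ with $G(v)\le E$. Let $\omega=\max_t\ell_t-\min_t\ell_t$. We compare the bidder with the sequence $x_1=\ell_1$, $x_{t+1}=\ell_t$, and define

$$D_t(b)=\sum_{s\le t}\big(P_s(b)-P_s(x_s)\big).$$

This is the gain in clicks from replacing that sequence by the fixed bid $b$. It is strictly increasing, with $D_t'=t\bar P_t'$.

It suffices to treat false values above $v$. Indeed, replace $b$, $P_t(b)$, $C_t(b)$ and $w$ by $1-b$, $1-P_t(1-b)$, $C_t(1-b)$ and $-w$. This preserves regrets, gaps, interiority and Assumption 1, and the upper bound below never uses the sign of a value.

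### 4.1 Clicks and Rationalizability

A higher value can explain the data only if the bidder has already received more clicks than the current leader would have brought.

**Lemma 4.1.** *Let $\Delta>0$, $0<h\le\min\{\Delta/\Lambda,K^{-2}\}$ and $t\ge E$. If $R_t(v+\Delta)\le E$, then*

$$\frac1h\int_0^hD_t(\ell_t+y)\,dy\le\Big(1+\frac1\Delta\Big)\,O(\sqrt{tE}).$$

*Proof.* By (1), $\sum_{s\le t}(b_s-x_s)^2\le1+2K^2E$. By Cauchy–Schwarz,

$$\sum_{s\le t}|b_s-x_s|=O(\sqrt{tE}).\tag{3}$$

Next, $\sum_{s\le t}u_s(x_s;v)\le\sum_{s\le t}u_s(\ell_t;v)$. This follows by induction on $t$, because $\ell_t$ does at least as well as $\ell_{t-1}=x_t$ on the first $t$ periods. Testing the value $v+\Delta$ against the fixed bid $\ell_t+h$ therefore gives

$$E\ge\sum_{s\le t}\big(u_s(\ell_t+h;v)-u_s(\ell_t;v)\big)+\Delta D_t(\ell_t+h)-(1+\Delta)\,O(\sqrt{tE}).$$

The sum equals $\int_0^h(v-M_t(\ell_t+y))D_t'(\ell_t+y)\,dy$. Since $M_t(\ell_t+y)-v\le\Lambda y\le\Delta y/h$, it is at least

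$$-\frac\Delta h\int_0^hyD_t'(\ell_t+y)\,dy=-\Delta D_t(\ell_t+h)+\frac\Delta h\int_0^hD_t(\ell_t+y)\,dy.$$

Substitute, use $E\le\sqrt{tE}$, and divide by $\Delta$. $\square$

### 4.2 The Logarithmic Bound

Let $m_t$ be the zero of $D_t$, that is, the fixed bid that wins as many clicks as $x_1,\dots,x_t$ did. It lies between the smallest and the largest of these bids. We show that if the leader stays below $m_t$, then $m_t$ falls at a steady speed in logarithmic time.

**Lemma 4.2.** *If $\delta>0$ and $\ell_t+\delta\le m_t$ for all $t_0\le t\le T$, then*

$$\log\frac T{K^2t_0}\le\omega\left(\Big(1+\frac{K^2}{t_0}\Big)\frac{e^{K\delta}}\delta+K\right).$$

*Proof.* For $b\in[\delta,1]$, put $W_t(b)=D_t(b)-D_t(b-\delta)$. By Assumption 1, $t\delta/K\le W_t\le t\delta K$, and $\log W_t$ is $K$-Lipschitz.

Let $t_0\le t<T$. Since $D_t(m_t)=0$ and $x_{t+1}\le m_t-\delta$,

$$D_{t+1}(m_t)=P_{t+1}(m_t)-P_{t+1}(x_{t+1})\ge W_{t+1}(m_t)-W_t(m_t)\ge0.\tag{4}$$

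Hence $d_t:=m_t-m_{t+1}\ge0$. Put $z_t=W_{t+1}(m_t)/W_t(m_t)$, which lies in $[1,1+K^2/t]$. We claim that

$$1-1/z_t\le e^{K\delta}d_t/\delta.$$

This is trivial if $d_t>\delta$. Otherwise, $D_{t+1}'$ varies by a factor of at most $e^{K\delta}$ on $[m_t-\delta,m_t]$, so

$$D_{t+1}(m_t)=\int_{m_t-d_t}^{m_t}D_{t+1}'\le e^{K\delta}\,\frac{d_t}\delta\,W_{t+1}(m_t),$$

and the claim follows from (4).

Using $\log z\le z(1-1/z)$, we obtain

$$\log\frac{W_{t+1}(m_{t+1})}{W_t(m_t)}\le\log z_t+Kd_t\le d_t\left(\Big(1+\frac{K^2}{t_0}\Big)\frac{e^{K\delta}}\delta+K\right).$$

Sum over $t$. The left side telescopes to at least $\log(T/(K^2t_0))$, and $\sum_td_t=m_{t_0}-m_T\le\omega$. $\square$

**Theorem 4.3.** *In a regular market, let $v$ be interior with $G(v)\le E$, and let $L=\log(T/E)$ exceed a constant depending only on $K$. Then every $w\in I_T(E)$ satisfies*

$$|w-v|\le\frac{2\Lambda\omega}L+O\Big(\frac{\log L}{L^2}\Big).$$

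*The same bound holds for the length of $I_T(E)$.*

*Proof.* Let $w=v+\Delta\in I_T(E)$. We may assume $\Delta\ge L^{-2}$. Put

$$h=\min\{\Delta/\Lambda,\ 3/L\},\qquad t_0=\lceil EL^{10}\rceil.$$

Then $1/(KL^2)\le h\le K^{-2}$ and $t_0<T$.

For $t\ge t_0$, the right side of Lemma 4.1 is $O(tL^{-3})=O(th/L)$. Since $D_t'$ is $K^2t$-Lipschitz, the left side is at least $D_t(\ell_t+h/2)-O(th^2)$. Hence $D_t(\ell_t+h/2)\le O(th/L)$. As $D_t'\ge t/K$, there is a $\delta=(1-O(1/L))\,h/2$, independent of $t$, with $D_t(\ell_t+\delta)\le0$.

Thus $\ell_t+\delta\le m_t$ for $t_0\le t\le T$, and Lemma 4.2 gives

$$L-O(\log L)\le(1+O(1/L))\,\omega/\delta.$$

It follows that $h\le(2\omega/L)(1+O(\log L/L))$. Because $\omega\le1$, this is less than $3/L$. So $h=\Delta/\Lambda$, which proves the first claim.

For the length, suppose that $R_T(v+\Delta)\le E$ and $R_T(v-\Delta)\le E$ for some $0<\Delta\le K^{-3}$. Take $h=\Delta/\Lambda$. By Lemma 4.1 and its reflection, the mean of $D_T$ on $[\ell_T,\ell_T+h]$ exceeds its mean on $[\ell_T-h,\ell_T]$ by $O(\sqrt{TE}/\Delta)$. This difference is at least $Th/K$, so $\Delta=O((E/T)^{1/4})=O(e^{-L/4})$. The interval $I_T(E)$ therefore extends at most $O(e^{-L/4})$ on one of the two sides of $v$. $\square$

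**Remark.** For Hedge with the tuning of Section 2, the length is at most $(4\Lambda\omega+o(1))/\log T$ with high probability. The last step of the proof uses only period $T$. It shows that a mean-based no-regret bidder's value lies essentially at an *endpoint* of the interval that NST compute.

### 4.3 Tightness

Given $n_0\ge1$ and $\kappa\in(0,1/4)$, define the *decaying market* by $p_t=1$ for $t\le n_0$ and $p_t=(1-\kappa)\bar p_{t-1}$ afterwards. For $t>n_0$ we have $\bar p_t=(1-\kappa/t)\bar p_{t-1}$. Since $1-\kappa/t\ge(1-1/t)^\kappa$, it follows that $\bar p_T\ge(n_0/T)^\kappa$.

**Theorem 4.4.** *Fix $\sigma\in(0,1]$, and take $v=1/2$, $n_0=\lceil E\rceil$ and $\kappa=\sigma/L$. For large $L$, the decaying market is regular with $K=3$ and $\Lambda\omega\le v(e^\sigma-1)$, and the bids of follow-the-leader satisfy*

$$I_T(E)\supseteq[v,\ v+2v\sigma/L].$$

*Letting $\sigma\to0$ shows that the constant 2 in Theorem 4.3 cannot be reduced.*

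*Proof.* We have $\bar p_T\ge e^{-\sigma}$, $\Lambda=1/\bar p_T$ and $\omega=v(1-\bar p_T)$, which gives the claims about the market.

The bids are $b_1=v$ and $b_t=v\bar p_{t-1}$. For $t>n_0$ and $0\le w\le1$, formula (2) gives

$$R_t(w)-R_{t-1}(w)=\frac{\bar p_{t-1}^2}2\Big[(w-v)\big((1-2\kappa)w-v\big)+\frac{w^2\kappa^2}t\Big].\tag{5}$$

For $w\in[v,v(1+2\kappa)]$ this is at most $\kappa^2/(2t)$. For $t\le n_0$ we have $R_t(w)=t(w-v)^2/2\le E\kappa^2$. Hence $R_t(w)\le E\kappa^2+\kappa^2L/2\le E$ for all $t$. $\square$

**Remark.** The same market is a worst case for every mean-based bidder. Fix $\theta\in(0,2)$ and let $w=v(1+\theta\kappa)$. The first term in the bracket of (5) is then at most $-v^2\theta(2-\theta)\kappa^2$. By (3), any bids with $G(v)\le E$ satisfy $R_t(w)\le O(E+\sqrt{tE})-\Omega(\kappa^2t)\le O(EL^2)$, with constants depending on $\theta$ and $\sigma$. So $w\in I_T(EL^3)$ for large $L$. Replacing $E$ by $EL^3$ changes $L$ only by a factor $1-o(1)$.

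## 5. Inference under an Unknown Algorithm

An analyst who knew that the bidder follows the leader could read the value from $v=M_{t-1}(b_t)$. We now measure the cost of not knowing the algorithm. To admit gradient methods, we add concavity.

**Assumption 2.** There are known $\mu\in[1/K,K]$ and $V\in(0,K]$ such that each $u_t(\cdot;w)$ is differentiable and $\mu$-strongly concave for $w\in[0,V]$, non-increasing for $w=0$, and non-decreasing for $w=V$.

**Remark.** The last two conditions say that the extreme values want the extreme bids. They imply that interior values lie in $(0,V)$. They also give $u_t'(b;V)\ge\mu(1-b)$ and $u_t'(b;0)\le-\mu b$, so $P_t'\ge\mu/V$. A linear market with $p_t\ge1/V$ satisfies the assumption with $\mu=1$.

*Gradient ascent fed with values* $w_1,w_2,\ldots\in[0,V]$ starts at $b_1=1/2$ and takes $b_{s+1}$ to be the projection of $b_s+\frac2{\mu s}u_s'(b_s;w_s)$ onto $[0,1]$. An ordinary gradient bidder feeds it her own value throughout. The next lemma is the analysis of Hazan, Agarwal and Kale [2007], with half of the curvature kept in reserve.

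**Lemma 5.1.** *Under Assumptions 1 and 2, for all $b\in[0,1]$, all $w$ and all $n\le T$,*

$$\sum_{s\le n}\big(u_s(b;w)-u_s(b_s;w)\big)\le O(\log T)+\sum_{s\le n}\Big(K|w-w_s|\,|b-b_s|-\frac\mu4(b-b_s)^2\Big).$$

*The last sum is at most $K^3\sum_{s\le n}(w-w_s)^2$.*

*Proof.* Let $g_s=u_s'(b_s;w_s)=O(1)$. Projection does not increase the distance to $b$, so

$$g_s(b-b_s)\le\frac{\mu s}4\big((b-b_s)^2-(b-b_{s+1})^2\big)+\frac{g_s^2}{\mu s}.$$

These terms sum to at most $\frac\mu4\sum_s(b-b_s)^2+O(\log T)$. Strong concavity bounds $u_s(b;w_s)-u_s(b_s;w_s)$ by $g_s(b-b_s)-\frac\mu2(b-b_s)^2$. Replacing $w_s$ by $w$ adds at most $K|w-w_s|\,|b-b_s|$. For the last claim, maximize each term over $|b-b_s|$. $\square$

The negative term lets a gradient bidder with fluctuating bids keep false values plausible forever.

**Proposition 5.2.** *There is a regular market in which a gradient bidder with $v=1/2$ has $R_t(w)\le O(\log T)$ for all $t\le T$ and all $w$ with $|w-v|\le1/800$.*

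*Proof.* Let $p_t=1$ if $\lfloor\log_4t\rfloor$ is even and $p_t=1/2$ otherwise, so that $K=V=2$ and $\mu=1$. For $t\ge2$ we have $b_{t+1}=(1-2/t)b_t+(2/t)vp_t$, so all bids from the third on lie in $[1/4,1/2]$.

In a block $[n,4n)$ with $n=4^k\ge4$, the distance to $vp_n$ has shrunk by a factor $\prod_{s=n}^{2n-1}(1-2/s)\le1/4$ by time $2n$. The bids in $[2n,4n)$ are thus within $1/16$ of $vp_n$.

For $t\ge64$, choose such an $n$ with $16n\le t<64n$. The stretches $[2n,4n)$ and $[8n,16n)$ each contain at least $t/32$ periods. The bids are at least $7/16$ on one stretch and at most $5/16$ on the other. So any fixed $b$ has root-mean-square distance $r\ge1/(16\sqrt{32})>1/100$ from $b_1,\dots,b_t$. The sum on the right of Lemma 5.1 is then at most $tr(2|w-v|-r/4)\le0$. For $t<64$ the regret is $O(1)$. $\square$

The value of a gradient bidder can still be read from her updates, if her algorithm is known. The next theorem shows what happens when it is one of two possibilities.

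**Theorem 5.3.** *Fix $K\ge3$ and let $T/E$ be large. Consider markets satisfying Assumptions 1 and 2. Consider bidders with an interior value $v\in I_T(E)$ who are either $E$-mean-based or gradient bidders, where $E$ is at least a sufficiently large multiple of $\log T$.*

1. *Some estimator has error $O(1/\log(T/E))$ on every such instance.*
2. *Every estimator has error at least $1/(8\log T)$ on some such instance, in which the bidder runs either follow-the-leader or gradient ascent.*

*In particular, the minimax error is $\Theta(1/\log T)$ when $E\le T^{1-\epsilon}$ for a fixed $\epsilon>0$.*

*Proof.* (1) If some interior $v'$ has $G(v')\le E$, output it. The true value lies in $I_T(E)$, so Theorem 4.3 applied to $v'$ bounds the error.

Otherwise the bidder runs gradient ascent. Some bid $b_{t+1}$ with $t\ge1$ lies in $(0,1)$. If not, the steps of size $O(1/t)$ would leave the bids at one endpoint after $O(1)$ periods, and (1) would give regret $\Omega(T)>E$. For such a $t$,

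$$b_{t+1}-b_t=\frac2{\mu t}\big(vP_t'(b_t)-C_t'(b_t)\big),$$

which determines $v$ because $P_t'>0$.

(2) Take the decaying market with $n_0=1$ and $\kappa=1/\log T$. For large $T$ it has $p_t\ge(1-\kappa)/e\ge1/3$. Let

$$v=\frac{1-\kappa}2,\qquad w=\frac{2-\kappa}4=v+\frac\kappa4.$$

Follow-the-leader with value $v$ bids $b_1=1/2$ and $b_{t+1}=v\bar p_t$. Gradient ascent with value $w$ and $\mu=1$ bids $b_1=1/2$ and $b_2=2w-1/2=v$. Suppose it bids $v\bar p_{t-1}$ in a period $t\ge2$. Since $w(1-\kappa)-v=-v\kappa/2$, its next bid is

$$\bar p_{t-1}\Big(v+\frac2t\big(w(1-\kappa)-v\big)\Big)=v\bar p_{t-1}\Big(1-\frac\kappa t\Big)=v\bar p_t.$$

The two data sets are therefore identical. Both values are interior, and both lie in $I_T(E)$, by (5) and Lemma 5.1 respectively. Any estimate is at distance at least $\kappa/8$ from one of them. $\square$

**Remark.** Part (1) works in the same way for any class of no-regret algorithms that has its own estimator. All mean-based bidders can be added to the class at the cost of an error $O(1/\log(T/E))$.

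## 6. A Learning Algorithm that Reveals Its Value

One might now suspect that no learner has a persistent set that always shrinks faster than $1/\log T$. We show that a cooperative bidder can do much better. She learns as if her value were slowly rising, until her true regret reaches a set level. At that moment she has bought so many extra clicks that all lower values, except very close ones, are refuted. She then does the same in the other direction.

The analysis uses the curvature of regret in the value. For an interior $v$, let

$$Z_t=\sum_{s\le t}\big(P_s(\ell_t)-P_s(b_s)\big),\qquad c_0=\frac1{2K^4}.$$

**Lemma 6.1.** *For any bids in a regular market and any $\Delta$, we have $R_t(v+\Delta)\ge R_t(v)+\Delta Z_t$. If $|\Delta|\le K$, then*

$$R_t(v+\Delta)\ge R_t(v)+\Delta Z_t+c_0t\Delta^2.$$

*Proof.* The fixed bid $\ell_t$ gives the first inequality. For the second, use the bid $\ell_t+y$ with $y=\Delta/K^3$, which is feasible by (1). It gains a further

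$$t\int_0^y\big(v+\Delta-M_t(\ell_t+z)\big)\bar P_t'(\ell_t+z)\,dz\ \ge\ \frac tK\,|y|\Big(|\Delta|-\frac{K|y|}2\Big)\ \ge\ c_0t\Delta^2.\qquad\square$$

**The algorithm.** The bidder knows $v,K,\mu,V,T,E$ and sees each period's curves after bidding. Let $a>0$ be a small constant depending only on $K$, and put $\gamma=a/(1+2a)$ and $N=T/E$.

A *probe* with target $v^*\in\{0,V\}$, length $n$ and threshold $\theta$ restarts gradient ascent and feeds it the values

$$w_s=v+(v^*-v)(s/n)^a,\qquad s=1,\dots,n.$$

The probe ends early as soon as the true regret $R_t(v)$, counted from period 1, reaches $\theta$. The algorithm has three stages:

1. Probe with target $V$, length $\lceil EN^{\gamma/2}\rceil$ and threshold $E/4$.
2. Probe with target $0$, length $\lfloor T/2\rfloor$ and threshold $E/2$.
3. Restart gradient ascent with value $v$ and run it to the end.

**Theorem 6.2.** *There are $\beta>0$ and $N_0$, depending only on $K$, such that the following holds whenever $N_0\log T\le E\le T/N_0$. In every market satisfying Assumptions 1 and 2 in which $v$ is interior, the algorithm has $v\in I_T(E)$, and for every $k\ge1$,*

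$$w\in I_T(kE)\ \Longrightarrow\ |w-v|=O\big(k\,(E/T)^\beta\big).$$

**Remark.** The factor $k$ means that the analyst's tolerance need not match the bidder's.

*Proof.* Regret changes by $O(1)$ per period, and the last stage adds $O(\log T)$ by Lemma 5.1. So $R_t(v)\le E/2+O(\log T)\le E$ throughout.

Consider either probe, and suppose it starts after period $\tau$. Below, $o(\cdot)$ refers to $N\to\infty$. In both cases,

$$R_\tau(v)\le\theta-E/5,\qquad n/E\ge N^{\gamma/2},\qquad\tau=o\big(E(n/E)^\gamma\big)=o(n).$$

The function $R_\tau$ is $\tau$-Lipschitz, and regret is subadditive over consecutive intervals. Lemma 5.1 therefore gives, at time $t=\tau+s$ of the probe and for every $w$,

$$R_t(w)\le\theta-\frac E{10}+\tau|w-v|+K^3\sum_{r\le s}(w-w_r)^2.\tag{6}$$

Also, since $1-(r/s)^a\le a\log(s/r)$ and $\sum_{r\le s}\log^2(s/r)\le2s$,

$$\sum_{r\le s}(w_s-w_r)^2\le2a^2s\,(w_s-v)^2.\tag{7}$$

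*The threshold is reached.* Suppose the probe lasts $n$ periods, so that $w_n=v^*$. Let $b^*\in\{0,1\}$ be the bid that is optimal for $v^*$ in every period. By strong concavity, it beats any bid $b$ by at least $\frac\mu2(b^*-b)^2$ in each period.

Lemma 5.1 and (7) then show that the squared distances of the probe's bids from $b^*$ sum to $O(\log T+a^2n)$. The distances themselves sum to $O(an)+o(n)$. By (1), the fixed bid $b^*$ has average regret at least $1/(2K^6)$ for the value $v$. Hence

$$R_{\tau+n}(v)\ge\frac n{2K^6}-O(an)-o(n).$$

Choose $a$ so small that $2K^3a^2\le c_0/2$ and the right side is at least $n/(4K^6)$ for large $N$. This exceeds $\theta$. The probe therefore ends at a time $t=\tau+s$ with $R_t(v)\ge\theta$. Put $\Delta=w_s-v$.

*It is not reached too early.* Taking $w=v$ in (6) gives $s\Delta^2\ge E/(10K^3)$. Together with $|\Delta|\le K(s/n)^a$, this yields $s/E=\Omega((n/E)^{2\gamma})$. Hence

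$$s|\Delta|=\sqrt{s\cdot s\Delta^2}=\Omega\big(E(n/E)^\gamma\big).\tag{8}$$

*Values on the other side are refuted.* Take $w=w_s$ in (6), and use (7) and Lemma 6.1:

$$\theta+\Delta Z_t+c_0s\Delta^2\le R_t(w_s)\le\theta+\tau|\Delta|+\frac{c_0}2s\Delta^2.$$

By (8) and the bound on $\tau$,

$$-\operatorname{sign}(\Delta)\,Z_t\ge\frac{c_0}2s|\Delta|-\tau=\Omega\big(E(n/E)^\gamma\big).$$

Now let $w\in I_T(kE)$ lie on the side of $v$ opposite to the target. The first part of Lemma 6.1 gives

$$kE\ge R_t(w)\ge(w-v)Z_t=|w-v|\cdot\Omega\big(E(n/E)^\gamma\big).$$

Thus $|w-v|=O(kN^{-\gamma^2/2})$. The two probes cover the two sides of $v$, and the theorem holds with $\beta=\gamma^2/2$. $\square$

**Remark.** No algorithm achieves $\beta>1/2$. In the stationary market $p_t=1$, formula (2) gives $R_t(w)\le2R_t(v)+t(w-v)^2$ for $v,w\in[0,1]$. So $I_T(3E)$ contains every such $w$ within $\sqrt{E/T}$ of $v$. We do not know the best exponent in changing markets.

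## References

- K. Abdel Sadek, M. Bedaywi, R. Gould and S. Russell. 2026. Learning the preferences of a learning agent. arXiv:2605.09217.
- S. Athey and D. Nekipelov. 2010. A structural model of sponsored search advertising auctions. Working paper.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. 2018. Selling to a no-regret buyer. *EC*.
- Y. Freund and R. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55.
- E. Gofer and Y. Mansour. 2016. Lower bounds on individual sequence regret. *Machine Learning* 103.
- C. Guzmán, N. Mehta and A. Mortazavi. 2021. Best-case lower bounds in online learning. arXiv:2106.12688.
- J. Hartline. 2026. The economics of no-regret learning algorithms. arXiv:2601.22079.
- J. Hartline, S. Long and C. Zhang. 2024. Regulation of algorithmic collusion. *Symposium on Computer Science and Law*.
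- J. Hartline, C. Wang and C. Zhang. 2025. Regulation of algorithmic collusion, refined: Testing pessimistic calibrated regret. arXiv:2501.09740.
- E. Hazan, A. Agarwal and S. Kale. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- N. Lomys and L. Magnolfi. 2024. Estimation of games under no regret: Structural econometrics for AI. CSEF Working Paper 739.
- D. Nekipelov, V. Syrgkanis and É. Tardos. 2015. Econometrics for learning agents. *EC*. arXiv:1505.00720.
- N. Nisan and G. Noti. 2017a. An experimental evaluation of regret-based econometrics. *WWW*. arXiv:1605.03838.
- N. Nisan and G. Noti. 2017b. A "quantal regret" method for structural econometrics in repeated games. *EC*. arXiv:1702.04254.
- G. Noti and V. Syrgkanis. 2021. Bid prediction in repeated auctions with learning. *WWW*. arXiv:2007.13193.
- B. H. Zhang, T. Lin, Y. Chen and T. Sandholm. 2025. Learning a game by paying the agents. arXiv:2503.01976.
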